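# Dimension bounds for gap-free DC duality in robust quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Jeyakumar, Lee and Linh showed that minimizing the worst of $p$ quadratic scenarios over a ball in $\mathbb R^n$ has a gap-free conjugate dual, consisting of one semidefinite program for each value of an outer variable $u\in\mathbb R^n$. We ask how far the dimension of $u$ can be lowered by a better choice of the convex function that is subtracted. For every fixed $p\ge3$, we construct instances on which any gap-free dual of this form needs dimension $\Omega(n^{1-1/(p-1)})$. With $O(\log n)$ scenarios the bound becomes $\Omega(n)$. On the other hand, if the scenarios are bounded by one in absolute value on the ball and a gap $\epsilon$ is tolerated, then for fixed $p$ dimension $O(\epsilon^{-(p-1)/2})$ suffices, independently of $n$. For $p\ge6$, we show that this exponent cannot be lowered by more than two.

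**Keywords** Difference of convex optimization · Duality gap · S-procedure · Robust trust-region problems · Semidefinite relaxation · Lower bounds

## 1 Introduction

This paper concerns the robust trust-region problem

$$(\mathrm{RP})\qquad t^*=\min_{x\in\mathbb R^n}\Big\{\max_{j=1,\dots,p}q_j(x)\ :\ g(x):=\|x\|^2-1\le0\Big\},$$

where the *scenarios* $q_j(x)=\langle x,A_jx\rangle+\langle a_j,x\rangle+\alpha_j$ are arbitrary quadratic functions, with $A_j$ symmetric. Every convex function $h:\mathbb R^n\to\mathbb R$ gives a decomposition $q_j=(q_j+h)-h$ and a dual problem of Toland type [17],

$$(\mathrm D_h)\qquad d(h)=\inf_{u\in\operatorname{dom}h^*}\ \sup_{\lambda\ge0,\ \mu\in\Delta_p}\ \inf_{x\in\mathbb R^n}\Big\{\sum_{j=1}^p\mu_jq_j(x)+\lambda g(x)+h(x)+h^*(u)-\langle u,x\rangle\Big\}.$$

Here $h^*$ is the conjugate of $h$ and $\Delta_p$ is the standard simplex. When all $q_j+h$ are convex, this is the conjugate dual studied by Jeyakumar, Lee and Linh [10]. Their results give $d(h)=t^*$ for $h=\rho\|\cdot\|^2$ with $\rho$ large enough. They also yield a lossless S-procedure and a characterization of robust solutions, in which a linear matrix inequality must be solvable for every $u\in\mathbb R^n$.

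For quadratic $h$ and fixed $u$, the inner problem is a semidefinite program, so all the non-convexity lies in the search over $u$. We call the dimension of this search the *rank* of $h$:

$$\operatorname{rank}h:=\dim\operatorname{aff}(\operatorname{dom}h^*).$$

For quadratic $h$, it is the rank of the Hessian. The dual in [10] has rank $n$ whenever a scenario is non-convex, and we ask how much of this is necessary. We allow $h$ to be non-quadratic and to depend on the whole instance, and we do not require $q_j+h$ to be convex.

There are reasons to hope for a bound depending on $p$ alone. For $p=1$, rank zero suffices by the S-lemma [15]. Rank zero is Lagrangian duality, for which many exactness conditions are known [1,2,9,11,19]. When the number of quadratic functions is fixed, semidefinite relaxations have solutions of bounded rank [14], and polynomial-time algorithms exist [4,5]. A low-rank gap-free dual would bring such problems closer to those with few negative eigenvalues, where one branches in a fixed low-dimensional subspace [6,18]. These works do not determine the necessary rank, and we know of no published lower bound for it that grows with $n$ for fixed $p$.

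Our contributions are the following. An instance is called *normalized* if $|q_j|\le1$ on the feasible set for all $j$.

(i) For every $p\ge3$ and all large $n$, we construct an instance on which $d(h)=t^*$ forces $\operatorname{rank}h\ge c_p\,n^{1-1/(p-1)}$, where $c_p>0$ depends only on $p$. Thus three scenarios already force rank of order at least $\sqrt n$. The same bound holds for one quadratic objective over an intersection of $p$ ellipsoids.

(ii) We show that every normalized instance has a dual with gap at most $\epsilon$ and rank at most $C_p\,\epsilon^{-(p-1)/2}$, whatever its dimension. The proof adapts an orthogonalization idea from the theory of higher-rank numerical ranges [12,13].

(iii) For $p\ge6$ and small $\epsilon$, we give normalized instances on which gap at most $\epsilon$ needs rank of order at least $\epsilon^{-(p-5)/2}$. The same construction shows that, with $\lceil\log_2n\rceil+3$ scenarios, the rank $n$ used in [10] is optimal up to an absolute constant factor.

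We do not decide whether rank $o(n)$ always suffices for a zero gap when $p$ is fixed, and the exponents in (ii) and (iii) differ by two.

Section 2 relates $(\mathrm D_h)$ to semidefinite relaxations on parallel affine subspaces. Section 3 constructs the quadratic forms behind (i), and Sect. 4 turns them into optimization problems. Section 5 proves (ii) and (iii).

## 2 Preliminaries

We follow [16] for convex analysis. The homogeneous quadratic part of a quadratic function or map $q$ is written $\widehat q$, and $e_i$ denotes a standard basis vector. We put

$$E_h(x,u):=h(x)+h^*(u)-\langle u,x\rangle\ge0.$$

We use *Finsler's lemma* in the following form (see [15]). If a quadratic form $P$ is positive semidefinite, and a quadratic form $Q$ is positive at every nonzero vector at which $P$ vanishes, then $Q+\kappa P$ is positive definite for all large $\kappa$.

For a subspace $W\subseteq\mathbb R^n$, define

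$$\operatorname{sdp}(W):=\inf\Big\{\max_j\Big[q_j(x)+\sum_l\widehat q_j(w_l)\Big]\ :\ g(x)+\sum_l\widehat g(w_l)\le0\Big\},\tag{1}$$

where $x$ ranges over $\mathbb R^n$ and $(w_l)$ over finite families in $W$. This is the value obtained by applying Shor's semidefinite relaxation separately on each translate of $W$. It is finite, and $\operatorname{sdp}(W)\le t^*$.

**Lemma 2.1**

(i) *For every convex $h:\mathbb R^n\to\mathbb R$, there is a subspace $W$ of codimension $\operatorname{rank}h$ with $d(h)\le\operatorname{sdp}(W)$.*

(ii) *Let the instance be normalized, let $W$ be a subspace, and let $\Pi$ be the orthogonal projection onto $W^\perp$. For $\rho>0$, the function $h(x)=\rho\|\Pi x\|^2$ has rank $\operatorname{codim}W$, and $d(h)\ge\operatorname{sdp}(W)-4/\rho$.*

*Proof* (i) Let $W$ be the orthogonal complement of $\operatorname{dom}h^*-\operatorname{dom}h^*$. Since $h=h^{**}$, we have $h(x+w)=h(x)+\langle u,w\rangle$ for all $w\in W$ and $u\in\operatorname{dom}h^*$.

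Let $x,w_1,\dots,w_k$ be feasible in (1), and take $u\in\partial h(x)$. Then $E_h(\cdot,u)$ vanishes on $x+W$. The average of a quadratic function $q$ over the $2k$ points $x\pm\sqrt k\,w_l$ is $q(x)+\sum_l\widehat q(w_l)$. Hence, for this $u$ and all $\lambda,\mu$, the innermost infimum in $(\mathrm D_h)$ is at most the objective value in (1).

(ii) Here $\operatorname{dom}h^*=W^\perp$ and $E_h(x,u)=\rho\|\Pi x-u/(2\rho)\|^2$. Normalization gives $\|A_j\|\le2$, because $\widehat q_j(x)=\frac12(q_j(x)+q_j(-x))-q_j(0)$.

Fix $u\in W^\perp$, and let $\xi$ be a finitely supported random vector with $\mathbb E\|\xi\|^2\le1$. Write $\xi=x+w+\zeta$, where $x=\mathbb E\xi$, $w\in W$ and $\zeta\in W^\perp$. Put $\sigma=(\mathbb E\|\zeta\|^2)^{1/2}$. Then

$$\|x\|^2+\mathbb E\|w\|^2\le1,\qquad \mathbb E\,E_h(\xi,u)\ge\rho\sigma^2,$$

and

$$\widehat q_j(w+\zeta)-\widehat q_j(w)=\langle\zeta,A_j(2w+\zeta)\rangle\ge-4\|\zeta\|\,\|w+\zeta\|.$$

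As $\mathbb E\|w+\zeta\|^2\le1$, the Cauchy–Schwarz inequality yields

$$\max_j\mathbb E\big[q_j(\xi)+E_h(\xi,u)\big]\ge\operatorname{sdp}(W)-4\sigma+\rho\sigma^2\ge\operatorname{sdp}(W)-4/\rho=:t.$$

So the convex hull of the image of $(q_1+E_h(\cdot,u),\dots,q_p+E_h(\cdot,u),g)$ does not meet $(-\infty,t)^p\times(-\infty,0)$. Separation gives a nonzero $(\mu,\lambda)\ge0$ with

$$\sum_j\mu_j\big(q_j+E_h(\cdot,u)-t\big)+\lambda g\ge0\quad\text{on }\mathbb R^n.$$

Since $g(0)<0$, we have $\mu\ne0$, and we may rescale so that $\mu\in\Delta_p$. Thus $d(h)\ge t$. □

All our lower bounds are proved for $\operatorname{sdp}(W)$, and we use two reductions. First, $t^*$ and (1) are invariant under affine changes of variables and positive rescaling of $g$. We may therefore take for $g$ any strictly convex quadratic function with a negative value, on any finite-dimensional affine space.

Second, we may *pad* an instance with variables $x'$ that occur only through a term $\|x'\|^2$ in $g$. This does not change $t^*$. It also preserves our lower bounds, since a subspace of codimension $r$ meets the original space in codimension at most $r$.

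The next example explains why we do not require $q_j+h$ to be convex.

*Example 2.1* Let $p=1$ and $q_1(x)=-\|x\|^2$. If $q_1+h$ is convex, then $h$ is not affine on any line, so $\operatorname{rank}h=n$. Yet the multiplier $\lambda=1$ shows that $d(0)=-1=t^*$. Requiring convexity would thus force full rank even when Lagrangian duality is exact. □

## 3 Quadratic forms without a large common nonnegative subspace

A form with one negative eigenvalue is nonnegative on a hyperplane. In this section we construct a family of such forms, depending on few parameters, that has no common nonnegative subspace of small codimension.

Let $R\ge0$ be an integer. We call quadratic forms $Q_1,\dots,Q_M$ on a Euclidean space $B$ an *$R$-obstruction* if

(a) each $Q_i$ is positive definite on the kernel of some nonzero linear form $\phi_i$;

(b) every subspace of codimension at most $R$ contains a vector at which some $Q_i$ is negative.

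**Lemma 3.1** *Every sufficiently small perturbation of an $R$-obstruction is an $R$-obstruction, with the same $\phi_i$.*

*Proof* Condition (a) is open. By (b), the continuous function

$$W\mapsto\min_i\min\{Q_i(w):w\in W,\ \|w\|=1\}$$

is negative on the compact Grassmannian of subspaces of codimension $R$. It is therefore bounded away from zero, and (b) is open too. □

For integers $k,s\ge2$, let $\Gamma=\{1,\dots,s\}^k$. Let $B$ be the space of real arrays $b=(b_{\nu,J})$ with $1\le\nu\le k$ and $J\in\Gamma$. Put

$$\phi_J(b)=\sum_{\nu=1}^kb_{\nu,J},\qquad\theta=\frac1{k-1/3}.$$

For $I\in\Gamma$, define

$$Q_I(b)=\sum_{J\in\Gamma}\Big[\sum_{\nu=1}^k\big(1+(I_\nu-J_\nu)^2\big)b_{\nu,J}^2-\theta\,\phi_J(b)^2\Big].\tag{2}$$

**Theorem 3.1** (Grid obstruction) *The forms $(Q_I)_{I\in\Gamma}$ are an $R$-obstruction whenever $R<s^{k-1}/(3k)$.*

*Proof* (a) Let $J\ne I$ and $\omega_\nu=1+(I_\nu-J_\nu)^2$. At least one $\omega_\nu$ is at least $2$, so

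$$\phi_J(b)^2\le\Big(\sum_\nu\omega_\nu^{-1}\Big)\sum_\nu\omega_\nu b_{\nu,J}^2\le\big(k-\tfrac12\big)\sum_\nu\omega_\nu b_{\nu,J}^2.$$

Since $\theta(k-\frac12)<1$, the summand of (2) indexed by $J$ is positive definite in its $k$ variables. On $\ker\phi_I$, the summand indexed by $I$ equals $\sum_\nu b_{\nu,I}^2$. Hence $Q_I$ is positive definite on $\ker\phi_I$.

(b) Let $W$ have codimension at most $R$. For $1\le\nu\le k$ and $1\le i\le s$, put

$$U_{\nu,i}=\operatorname{span}\{e_{\nu,J}:J_\nu=i\}.$$

Let $w^{\nu,J}$ be the orthogonal projection of $e_{\nu,J}$ onto $W\cap U_{\nu,J_\nu}$. Taking the trace of the projection gives

$$\sum_{J:\,J_\nu=i}\|w^{\nu,J}\|^2=\dim(W\cap U_{\nu,i})\ge s^{k-1}-R.$$

We sum over $\nu$ and $i$ and divide by $|\Gamma|=s^k$. This shows that some $I\in\Gamma$ satisfies

$$\tau:=\sum_\nu\|w^{\nu,I}\|^2\ge k-\frac{kR}{s^{k-1}}>k-\frac13.$$

Let $w=\sum_\nu w^{\nu,I}\in W$. The summands have disjoint supports, so $\|w\|^2=\tau$ and

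$$\phi_I(w)=\sum_\nu\langle w^{\nu,I},e_{\nu,I}\rangle=\tau.$$

Moreover, the entry $w_{\nu,J}$ vanishes unless $J_\nu=I_\nu$. Therefore $Q_I(w)\le\tau-\theta\tau^2<0$. □

## 4 Lower bounds for gap-free duality

### 4.1 Robust trust-region problems

We now build a problem with one global minimizer for each form of an obstruction. Up to a small perturbation, each form appears as a restriction of a Lagrangian at its minimizer. The passage from equality constraints to scenarios is the classical exact penalty argument [8], which we give in full.

**Proposition 4.1** *Let $m\ge1$, $p=m+2$ and $M\ge2$. Let $Q_1,\dots,Q_M$ be an $R$-obstruction on $B$ of the form*

$$Q_i(b)=S(b,c_{i1}b,\dots,c_{im}b)+\beta_iT(b)+\gamma_iN(b).\tag{3}$$

*Here $c_i\in\mathbb R^m$, $\beta_i,\gamma_i\in\mathbb R$, $S$ is a quadratic form on $B^{m+1}$, and $T,N$ are quadratic forms on $B$ with $N$ positive semidefinite. Then there is an instance of* (RP) *with $p$ scenarios, in dimension $m+M-1+(m+1)\dim B$, such that $t^*=0$ and*

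$$\operatorname{sdp}(W)<0\quad\text{whenever}\quad(m+1)\operatorname{codim}W\le R.$$

*Proof* By Lemma 3.1, we may assume that $N$ is positive definite, that the $c_i$ are distinct, and that the $\beta_i$ are distinct. We give $B$ the inner product with $\|b\|^2=N(b)$. By the same lemma, we can fix $\eta>0$ such that the forms

$$\widetilde Q_i:=Q_i+\eta\beta_i\|c_i\|^2N$$

are still an $R$-obstruction, with the same $\phi_i$. For $k\ne l$, define $f_{kl}$ and $\tau_{kl}$ by the two equations

$$f_{kl}+\beta_i\tau_{kl}=\gamma_i,\qquad i\in\{k,l\}.\tag{4}$$

*Step 1: An equality-constrained problem.* Consider the affine space

$$X=\Big\{x=(y,z,b,b^1,\dots,b^m)\in\mathbb R^m\times\mathbb R^M\times B^{m+1}\ :\ \sum_kz_k=1\Big\},$$

which has the stated dimension, and its points $x_i=(c_i,e_i,0,\dots,0)$. Define quadratic functions on $X$ by

$$\begin{aligned}
\psi_0&=\|z\|^2+\|b\|^2-1,\\
\psi_\nu&=y_\nu-\sum_kc_{k\nu}z_k^2-\langle b,b^\nu\rangle\qquad(1\le\nu\le m),\\
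\psi_{m+1}&=T(b)+\sum_kz_k\phi_k(b)+\sum_{k\ne l}\tau_{kl}z_kz_l+\eta Z,\\
Z&=\Big\|y-\sum_kz_kc_k\Big\|^2+\sum_\nu\|b^\nu\|^2,\\
F&=S(b,b^1,\dots,b^m)-\sum_k\beta_kz_k\phi_k(b)+\sum_{k\ne l}f_{kl}z_kz_l,\\
G&=\sum_k\|c_k\|^2z_k^2+\sum_\nu\|b^\nu\|^2-\|y\|^2.
\end{aligned}$$

Sums over $\nu$ run from $1$ to $m$, and sums over $k\ne l$ run over ordered pairs. All these functions vanish at every $x_i$. Write $\psi=(\psi_0,\dots,\psi_{m+1})$.

For each $c\in\mathbb R^m$, expanding squares gives

$$G+2\langle c,(\psi_1,\dots,\psi_m)\rangle+\|c\|^2\psi_0=\sum_k\|c_k-c\|^2z_k^2+\sum_\nu\|b^\nu-c^{(\nu)}b\|^2-\|y-c\|^2,\tag{5}$$

where $c^{(\nu)}$ is the $\nu$th coordinate of $c$. Let $G_i$ denote (5) with $c=c_i$, and let $H_i=F+\beta_i\psi_{m+1}+\gamma_i\psi_0$. Since $\|z\|^2-1=-\sum_{k\ne l}z_kz_l$ on $X$, we have

$$H_i=S+\beta_iT+\gamma_iN+\eta\beta_iZ+\sum_k(\beta_i-\beta_k)z_k\phi_k(b)+\sum_{k\ne l}(f_{kl}+\beta_i\tau_{kl}-\gamma_i)z_kz_l.$$

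By (4), the variable $z_i$ does not occur in the last two sums. Thus $G_i$ and $H_i$ are quadratic forms in affine functions that vanish at $x_i$. Hence

$$G_i(x_i+w)=\widehat G_i(w),\qquad H_i(x_i+w)=\widehat H_i(w)\tag{6}$$

for every direction $w$ of $X$. For the directions $\iota_i(b):=(0,0,b,c_{i1}b,\dots,c_{im}b)$, we obtain

$$\widehat G_i(\iota_i(b))=0,\qquad\widehat H_i(\iota_i(b))=\widetilde Q_i(b).\tag{7}$$

*Step 2: A local estimate.* For a direction $w=(\dot y,\dot z,b,b^1,\dots,b^m)$ of $X$, the components of $D\psi(x_i)w$ are

$$2\dot z_i,\qquad\dot y_\nu-2c_{i\nu}\dot z_i\quad(1\le\nu\le m),\qquad\phi_i(b)+2\sum_{l\ne i}\tau_{il}\dot z_l.$$

Since $M\ge2$ and $\phi_i\ne0$, the map $D\psi(x_i)$ is surjective.

On its kernel we have $\dot z_i=0$ and $\dot y=0$. By (5), the form $\widehat G_i$ is positive semidefinite on this kernel, and it vanishes there only at the vectors $\iota_i(b)$ with $\phi_i(b)=0$. By (7) and condition (a), $\widehat H_i$ is positive at every nonzero vector of this kind. Two applications of Finsler's lemma now give constants $\kappa_0,\kappa_1,\sigma>0$, valid for all $i$, such that

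$$\kappa_0\widehat G_i(w)+\widehat H_i(w)+\kappa_1\|D\psi(x_i)w\|^2\ge\sigma\|w\|^2$$

for all directions $w$. Since $D\psi(x_i)w=\psi(x_i+w)-\widehat\psi(w)$, we also have

$$\|D\psi(x_i)w\|^2\le2\|\psi(x_i+w)\|^2+O(\|w\|^4).$$

With (6), this gives $\kappa_0G_i+H_i\ge-2\kappa_1\|\psi\|^2\ge-\|\psi\|$ near $x_i$. The function $\kappa_0G_i+H_i$ differs from $F+\kappa_0G$ by a linear combination of the components of $\psi$. So there are a constant $C$ and an open set $U\supseteq\{x_1,\dots,x_M\}$ with

$$F+\kappa_0G+C\|\psi\|\ge0\quad\text{on }U.\tag{8}$$

*Step 3: The instance.* The form $\widehat\psi_0=\|\dot z\|^2+\|b\|^2$ is positive semidefinite. On its kernel, $\widehat\psi_{m+1}=\eta(\|\dot y\|^2+\sum_\nu\|b^\nu\|^2)$ is positive definite. By Finsler's lemma,

$$g:=\psi_{m+1}+L\psi_0$$

is strictly convex for some $L>0$. It vanishes at $x_1\ne x_2$, and so takes a negative value. Let $\mathcal E=\{g\le0\}$.

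Consider the continuous nonnegative function

$$\Theta=\sum_k\|c_k-y\|^2z_k^2+\sum_\nu\|b^\nu-y_\nu b\|^2+\|\psi\|.$$

Its only zeros are the $x_i$. Indeed, at a zero some $z_i$ is nonzero, which forces $y=c_i$ and then $z=e_i$. The equation $\psi_0=0$ gives $b=0$, and so every $b^\nu$ is zero.

Taking $c=y$ in (5), we find a constant $C'$ with $|\Theta-G|\le C'\|\psi\|$ on the compact set $\mathcal E$. Since $\Theta\ge\|\psi\|$, inequality (8) implies that $F+\kappa\Theta\ge0$ on $\mathcal E\cap U$ for all large $\kappa$. The same holds on $\mathcal E\setminus U$, where $\Theta$ is bounded away from zero. Fix such a $\kappa$ and put $q_0=F+\kappa G$. Then $q_0+\kappa C'\|\psi\|\ge0$ on $\mathcal E$.

Let $\psi'=(\psi_0,\dots,\psi_m)$, which takes values in $\mathbb R^{p-1}$. On $\mathcal E$ we have $\|\psi\|\le(1+L)\|\psi'\|-g$. Thus, for some $\Lambda>0$,

$$q_0-\Lambda g+\Lambda\|\psi'\|\ge0\quad\text{on }\mathcal E.\tag{9}$$

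Let $v_1,\dots,v_p$ be the vertices of a simplex in $\mathbb R^{p-1}$ containing the ball of radius $\Lambda$ about the origin. Define the scenarios by

$$q_j=q_0-\Lambda g+\langle v_j,\psi'\rangle,\qquad j=1,\dots,p.$$

By (9), $\max_jq_j\ge0$ on $\mathcal E$, with equality at each $x_i$. Hence $t^*=0$.

*Step 4: The gap.* Let $W$ be a subspace of directions of $X$ with $(m+1)\operatorname{codim}W\le R$. Let $W_0$ consist of those $b\in B$ that give a vector of $W$ when placed in any one of the $m+1$ copies of $B$, with all other coordinates zero. Then $\operatorname{codim}W_0\le R$. By condition (b), there are $i$ and $b\in W_0$ with $\widetilde Q_i(b)<0$. The vector $w=\iota_i(b)$ lies in $W$.

Since $D\psi(x_i)$ is surjective, the implicit function theorem gives, for small $t>0$, a point $x(t)=x_i+O(t)$ with

$$\psi(x(t))+t\,\widehat\psi(w)=0.\tag{10}$$

The function $g$ and the functions $q_j-(\kappa G_i+H_i)$ are linear combinations of the components of $\psi$. Hence $g(x(t))+t\widehat g(w)=0$. By (6) and (7),

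$$q_j(x(t))+t\,\widehat q_j(w)=O(t^2)+t\,\widetilde Q_i(b)<0\qquad(j=1,\dots,p)$$

for small $t$. Using $x(t)$ and $\sqrt t\,w$ in (1), we conclude that $\operatorname{sdp}(W)<0$. □

**Theorem 4.1** (Gap-free duals need large rank) *Let $p\ge3$, $s\ge2$ and $n\ge p^2s^{p-1}$ be integers. There is an instance of* (RP) *on $\mathbb R^n$ with $p$ scenarios on which every convex $h:\mathbb R^n\to\mathbb R$ with $d(h)=t^*$ satisfies*

$$\operatorname{rank}h\ge\frac{s^{p-2}}{3(p-1)^2}.\tag{11}$$

*In particular, for every $n\ge p^22^{p-1}$, some instance requires rank at least $c_p\,n^{1-1/(p-1)}$, where $c_p>0$ depends only on $p$.*

*Proof* Put $k=p-1$ and $m=k-1$. The forms (2) have the shape (3), with

$$c_I=(I_1,\dots,I_m),\qquad\beta_I=I_k,\qquad\gamma_I=I_k^2,$$

$$T(b)=-2\sum_JJ_kb_{k,J}^2,\qquad N(b)=\sum_Jb_{k,J}^2,$$

$$S(b,b^1,\dots,b^m)=\sum_J\Big[\sum_{\nu=1}^kb_{\nu,J}^2-\theta\phi_J(b)^2+J_k^2b_{k,J}^2+\sum_{\nu=1}^m\big(b^\nu_{\nu,J}-J_\nu b_{\nu,J}\big)^2\Big].$$

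Let $R$ be the largest integer smaller than $s^{k-1}/(3k)$. Theorem 3.1 and Proposition 4.1 give an instance in dimension

$$k-2+(k^2+1)s^k\le p^2s^{p-1},$$

which we pad to dimension $n$. If (11) fails, then $k\operatorname{rank}h\le R$, and Lemma 2.1(i) gives $d(h)<0=t^*$. For the last assertion, take $s=\lfloor(n/p^2)^{1/(p-1)}\rfloor$. □

*Example 4.1* (Three scenarios) For $p=3$, the unpadded instance has $n=5s^2$ variables. Every gap-free dual has rank at least $s/12=\sqrt{n/720}$. □

### 4.2 Problems with convex quadratic constraints

The S-procedure of [10, Theorem 3.2] also covers one objective under several convex quadratic constraints $g_j\le0$. For such a problem, $(\mathrm D_h)$ is defined with $\sum_j\lambda_jg_j$ in place of $\lambda g$. Lemma 2.1(i) holds with the same proof, once the constraint in (1) is imposed for every $g_j$.

**Corollary 4.1** (Intersections of ellipsoids) *Let $p,s,n$ be as in Theorem 4.1. There is a problem on $\mathbb R^n$ with one quadratic objective and $p$ strictly convex quadratic constraints, satisfying the Slater condition, for which every gap-free dual $(\mathrm D_h)$ satisfies* (11).

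*Proof* Use the construction for Theorem 4.1, with the notation of Step 3. For $\Lambda'>0$, set

$$g_j=\Lambda'g+\langle v_j,\psi'\rangle,\qquad q=q_0-(\Lambda+\Lambda')g.$$

If $\Lambda'$ is large, the $g_j$ are strictly convex and are all negative at the centre of $\mathcal E$. At any feasible point, $\Lambda\|\psi'\|\le-\Lambda'g$. Such a point lies in $\mathcal E$, and (9) gives $q\ge0$ there. The points $x_i$ are feasible with $q(x_i)=0$, so the optimal value is zero.

Both $g_j$ and $q-q_0$ are linear combinations of the components of $\psi$. Hence the argument of Step 4, based on (10), applies without change. Finally, pad by adding $\|x'\|^2$ to every $g_j$. □

## 5 Duals with a small gap

The proof of Theorem 4.1 does not quantify the gap. We now study the rank needed for a prescribed accuracy. Let $r_p(\epsilon)$ be the least $r$ such that every normalized instance with $p$ scenarios, in any dimension, admits a convex $h$ with

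$$\operatorname{rank}h\le r\qquad\text{and}\qquad d(h)\ge t^*-\epsilon.$$

### 5.1 A dimension-free upper bound

Put $A(v)=(\langle v,A_jv\rangle)_{j=1}^p$. For a subspace $V$, let

$$C(V)=\operatorname{co}\{A(v):v\in V,\ \|v\|=1\},$$

so that $C(\{0\})=\emptyset$. Define the compact convex set

$$K=\bigcap\{C(V):\operatorname{codim}V\le(p+1)^2\}.$$

The next lemma combines the successive orthogonalization of [12,13] with the nearest-point argument in Bárány's colourful Carathéodory theorem [3].

**Lemma 5.1** *If $y\in K$ and $\operatorname{codim}V_0\le p+1$, then $y=A(v)$ for some unit vector $v\in V_0$.*

*Proof* Consider the nonempty orthonormal families $(v_i)$ of at most $p+1$ vectors in $V_0$ with $\langle v_i,A_jv_l\rangle=0$ for all $j$ and all $i\ne l$. Such families exist, since $y\in C(V_0)$ implies $V_0\ne\{0\}$. By compactness, one of them minimizes the distance from $y$ to $\operatorname{co}\{A(v_i)\}$. Let $y'$ be the nearest point of this hull.

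Suppose that $y'\ne y$. Then $y'$ lies in a supporting hyperplane of the hull. By Carathéodory's theorem, it is a convex combination of at most $p$ of the points $A(v_i)$, and we discard the other vectors.

Let $V$ consist of the vectors in $V_0$ orthogonal to all remaining $v_i$ and $A_jv_i$. Its codimension is at most $(p+1)+p(p+1)=(p+1)^2$, so $y\in C(V)$. Hence some unit vector $v\in V$ satisfies

$$\langle y-y',A(v)-y'\rangle\ge\|y-y'\|^2>0.$$

Adding $v$ to the family decreases the distance, which is a contradiction.

Thus $y=\sum_i\theta_iA(v_i)$ for some convex weights $\theta_i$, and $v=\sum_i\sqrt{\theta_i}\,v_i$ has the required properties. □

We also need Dudley's approximation theorem [7]. Let $\mathbb B$ be the unit ball of $\mathbb R^p$, with $p\ge2$. For each convex body $K'\subseteq[-3,3]^p$ and each $0<\eta\le1$, there is a polytope $P$ with $K'\subseteq P\subseteq K'+\eta\mathbb B$ that has at most $C'_p\eta^{-(p-1)/2}$ facets. The constant $C'_p$ depends only on $p$.

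**Theorem 5.1** (Dimension-free approximate duality) *For $p\ge2$ and $0<\epsilon\le1$,*

$$r_p(\epsilon)\le C_p\,\epsilon^{-(p-1)/2},$$

*where $C_p$ depends only on $p$. One can take $h(x)=(8/\epsilon)\|\Pi x\|^2$, with an orthogonal projection $\Pi$ depending only on $\epsilon$ and $A_1,\dots,A_p$.*

*Proof* By Lemma 2.1(ii), it suffices to find $W$ of the stated codimension with $\operatorname{sdp}(W)\ge t^*-\epsilon/2$.

Suppose first that $K=\emptyset$. By Helly's theorem, at most $p+1$ of the sets $C(V)$ defining $K$ already have empty intersection. The corresponding subspaces meet in $\{0\}$, so $n\le(p+1)^3$. We take $W=\{0\}$.

Now let $K\ne\emptyset$, and put $\eta=\epsilon/4$. Since $K\subseteq[-2,2]^p$, Dudley's theorem applies to $K+\eta\mathbb B$. It gives a polytope $P$ with $K\subseteq\operatorname{int}P$ and $P\subseteq K+2\eta\mathbb B$.

For each facet of $P$, the closed outer half-space $H$ is disjoint from $K$. Apply Helly's theorem to the compact convex sets $C(V)\cap H$. It yields at most $p+1$ subspaces, each of codimension at most $(p+1)^2$, whose sets $C(V)$ have no common point in $H$. Let $W$ be the intersection of these subspaces over all facets. Then

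$$C(W)\subseteq P,\qquad\operatorname{codim}W\le(p+1)^3C'_p\eta^{-(p-1)/2}.$$

Let $x$ and $(w_l)$ be feasible in (1), and put $t=\sum_l\|w_l\|^2\le1-\|x\|^2$. If $t=0$, the objective value is at least $t^*$. Otherwise $t^{-1}\sum_lA(w_l)$ belongs to $C(W)$, and so lies within $2\eta$ of some $y\in K$.

Lemma 5.1 provides a unit vector $v$ with $A(v)=y$ that is orthogonal to $x$ and to every $\nabla q_j(x)$. The point $x+\sqrt t\,v$ is feasible for (RP), and

$$q_j(x+\sqrt t\,v)=q_j(x)+ty_j\le q_j(x)+\sum_l\widehat q_j(w_l)+2\eta$$

for all $j$. Hence $t^*\le\operatorname{sdp}(W)+\epsilon/2$. □

### 5.2 Lower bounds from separated point sets

**Proposition 5.1** *Let $m\ge1$, $p=m+3$ and $0<\delta\le1$. Let $c_1,\dots,c_M\in\mathbb R^m$ have norms at most $1/2$ and pairwise distances at least $\delta$. For every $n\ge m+2M$, there is a normalized instance on $\mathbb R^n$ with $p$ scenarios such that*

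$$\operatorname{rank}h\le\frac{\delta^2M}{128}\quad\Longrightarrow\quad t^*-d(h)\ge\frac{\delta^2}{224\,p}.$$

*Proof* By padding, we may assume that $n=m+2M$. Regard $\mathbb R^m\times\mathbb C^M$ as a real space with points $(y,z)$, and define

$$G=\sum_k\|c_k\|^2|z_k|^2-\|y\|^2,\qquad\psi=y-\sum_k|z_k|^2c_k,\qquad\chi=\sum_kz_k^2,$$

$$g=\|z\|^2-1-G=\sum_k(1-\|c_k\|^2)|z_k|^2+\|y\|^2-1.$$

The pair $(\psi,\chi)$ takes values in $\mathbb R^{m+2}=\mathbb R^{p-1}$. Let $v_1,\dots,v_p$ be the vertices of a regular simplex in this space, centred at the origin, with inradius $3$ and circumradius $3(p-1)$. Put

$$q_j=G-g+\langle v_j,(\psi,\chi)\rangle.$$

On the ellipsoid $\{g\le0\}$ we have $\|y\|\le1$ and $\|z\|^2\le4/3$. Consequently $|G-g|\le4/3$, $\|\psi\|\le5/3$ and $|\chi|\le4/3$, which gives $|q_j|\le7p$. It is therefore enough to prove a gap of $\delta^2/32$ and then divide the scenarios by $7p$.

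*The primal value.* Let $(y,z)$ be feasible. Put $\epsilon_0=\delta^2/16$ and $V=\sum_k\|c_k-y\|^2|z_k|^2$. Expanding gives

$$V=(1+\|y\|^2)G+2\langle y,\psi\rangle+\|y\|^2g\le(1+\|y\|^2)(G+\|\psi\|),$$

so

$$G+\|\psi\|\ge V/2\ge0.\tag{12}$$

The quantity $-g+\|\psi\|=1-\|z\|^2+G+\|\psi\|$ is both nonnegative and at least $1-\|z\|^2$. Hence

$$-g+\|\psi\|\ge\epsilon_0(1-\|z\|^2).\tag{13}$$

Let $c_k$ be one of the given points nearest to $y$, and put $\sigma=\sum_{l\ne k}|z_l|^2$. All other points are at distance at least $\delta/2$ from $y$, so $V\ge\delta^2\sigma/4$. Also $|\chi|\ge\|z\|^2-2\sigma$. Thus

$$V/2+\epsilon_0|\chi|\ge\epsilon_0\|z\|^2.\tag{14}$$

Combining (12)–(14), we get

$$\max_jq_j\ge G-g+3\|(\psi,\chi)\|\ge G-g+2\|\psi\|+\epsilon_0|\chi|\ge\epsilon_0.$$

So $t^*\ge\delta^2/16$.

*The dual value.* Let $W$ have codimension $r\le\delta^2M/128$. The space

$$W_0=\{\xi\in\mathbb R^M:(0,\xi)\in W,\ (0,\mathrm i\xi)\in W\}$$

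has codimension at most $2r$. Hence the projection of some $e_k$ onto $W_0$ has squared norm at least $1-2r/M>0$. Normalizing this projection gives a unit vector $\xi\in W_0$ with $\xi_k^2\ge1-2r/M$. Put

$$\bar c=\sum_l\xi_l^2c_l,\qquad\omega=\sum_l\xi_l^2\|c_l-\bar c\|^2\le\sum_l\xi_l^2\|c_l-c_k\|^2\le\frac{2r}M.$$

In (1), take $x=(\bar c,0)$, $w_1=(0,\xi/\sqrt2)$ and $w_2=(0,\mathrm i\xi/\sqrt2)$. For $f=\psi,\chi,G,g$, the expression $f(x)+\widehat f(w_1)+\widehat f(w_2)$ equals $0,0,\omega,-\omega$, respectively. This choice is therefore feasible, and

$$\operatorname{sdp}(W)\le2\omega\le4r/M\le\delta^2/32.$$

Lemma 2.1(i) completes the proof. □

**Theorem 5.2** (Rank versus accuracy) *For $p\ge6$ and $0<\epsilon\le1/(900p)$,*

$$\frac1{512}\,(900\,p\,\epsilon)^{-(p-5)/2}\ \le\ r_p(\epsilon)\ \le\ C_p\,\epsilon^{-(p-1)/2}.$$

*Proof* The upper bound is Theorem 5.1. For the lower bound, let $m=p-3$ and $\delta=15\sqrt{p\epsilon}$. Take a maximal $\delta$-separated subset of the ball of radius $1/2$ in $\mathbb R^m$. The $\delta$-balls about its points cover that ball, so it has $M\ge(2\delta)^{-m}$ points. Since $\delta^2/(224p)>\epsilon$, Proposition 5.1 gives

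$$r_p(\epsilon)>\frac{\delta^2M}{128}\ge\frac{(2\delta)^{2-m}}{512},$$

which is the stated bound. □

Finally, we show that logarithmically many scenarios can force the outer variable to have dimension proportional to $n$, even when a gap of order $1/\log n$ is accepted.

**Corollary 5.1** (Linear rank) *Let $n\ge16$ and $p=\lceil\log_2n\rceil+3$. There is a normalized instance on $\mathbb R^n$ with $p$ scenarios on which every convex $h$ of rank at most $n/8192$ satisfies $t^*-d(h)\ge1/(3584\,p)$.*

*Proof* Take $m=\lceil\log_2n\rceil$ and $\delta=1/4$. The preceding covering argument provides at least $2^m\ge n$ suitable points. Keep $M=\lfloor(n-m)/2\rfloor\ge n/4$ of them and apply Proposition 5.1. □

## References

1. Ai, W., Liang, W., Yuan, J.: On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints. arXiv:2304.04174 (2023)
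2. Ai, W., Zhang, S.: Strong duality for the CDT subproblem: a necessary and sufficient condition. SIAM J. Optim. **19**, 1735–1756 (2009)
3. Bárány, I.: A generalization of Carathéodory's theorem. Discrete Math. **40**, 141–152 (1982)
4. Barvinok, A.I.: Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. **10**, 1–13 (1993)
5. Bienstock, D.: A note on polynomial solvability of the CDT problem. SIAM J. Optim. **26**, 488–498 (2016)
6. Del Pia, A.: Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386 (2026)
7. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
8. Han, S.-P., Mangasarian, O.L.: Exact penalty functions in nonlinear programming. Math. Program. **17**, 251–269 (1979)
9. Huy, N.Q., Hung, N.H., Nghi, T.V., Tuan, H.N., Tuyen, N.V.: Hidden convexity of quadratic systems and its application to quadratic programming. arXiv:2601.13511 (2026)
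10. Jeyakumar, V., Lee, G.M., Linh, N.T.H.: Generalized Farkas' lemma and gap-free duality for minimax DC optimization with polynomials and robust quadratic optimization. J. Glob. Optim. **64**, 679–702 (2016)
11. Jeyakumar, V., Li, G.: Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization. Math. Program. **147**, 171–206 (2014)
12. Knill, E., Laflamme, R., Viola, L.: Theory of quantum error correction for general noise. Phys. Rev. Lett. **84**, 2525–2528 (2000)
13. Li, C.-K., Poon, Y.-T.: Quantum error correction and generalized numerical ranges. arXiv:0812.4772 (2008)
14. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
15. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)
16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
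17. Toland, J.F.: Duality in nonconvex optimization. J. Math. Anal. Appl. **66**, 399–415 (1978)
18. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
19. Wang, A.L., Kılınç-Karzan, F.: On the tightness of SDP relaxations of QCQPs. Math. Program. **193**, 33–73 (2022)
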